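# A Sharp Exactness Threshold for the Convex Relaxation of Neural Network Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zohrizadeh et al. proved that their regularized convex relaxation of neural network training is exact once the regularization weight $\eta$ is sufficiently large. This paper determines how large it must be. We give an explicit score, computed from one ridge regression, and an explicit error $\delta$. The relaxation fails if the score exceeds $1+\delta$. It is exact if the score is below $1-\delta$ and the hidden layers pass an explicit test. For randomly initialized networks of width $n$ with smooth activations and $m$ incoherent samples, the threshold is $\eta+n\asymp m$. At width linear in $m$, every $\eta>0$ gives an exact relaxation, even with ReLU activations, hard constraints and an infeasible initial point. We also prove linear convergence of the sequential relaxation to the global optimum, and compute the limiting phase boundary for one hidden layer and orthogonal inputs.**

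## I. Introduction

Training a neural network becomes a constrained problem when the outputs of its layers are treated as variables. The Convex-NN method of [1] relaxes the resulting bilinear and activation constraints to a convex program whose size is linear in the number of samples. A regularizer with weight $\eta$, centered at an initial point, pushes the solution toward feasibility. The main theorem of [1] states that for sufficiently large $\eta$, every solution is feasible and its loss is at most the initial loss.

That theorem gives no value of $\eta$ and no converse. It uses differentiable activations, omits the hard constraints that motivate the method, and does not show that one $\eta$ serves all rounds of the sequential algorithm. Since a large $\eta$ forces short steps, the location of the threshold matters. Later results on penalized relaxations [2], [3] give sufficient conditions only, and only for quadratic constraints.

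### A. Contributions

- Theorem 1 is a two-sided criterion for exactness. It allows any depth, nonsmooth activations and hard constraints. At the natural scale, its two sides differ by $O(1/m)$. The same analysis gives an explicit threshold, which can be zero (Corollary 1), and contains the theorem of [1] (Corollary 2).
- Theorem 2 shows that, for well-conditioned features, all rounds with a fixed $\eta$ are exact and the loss converges linearly to its global minimum.
- Theorem 3 gives matching bounds of order $\eta+n\asymp m$ for random networks. Theorem 4 finds the exact constant in a solvable case.

### B. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The norm $\|a\|_{\rm rc}$ is the largest absolute row sum or column sum of $a$. The symbol $\circ$ is the entrywise product, and scalar functions and their subdifferentials act entrywise. We put $\mathcal I_n=\{1,\dots,n\}$ and $J=I-\mathbf 1\mathbf 1^\top/m$, where $\mathbf 1\in\mathbb R^m$ is the all-ones vector.

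## II. Problem Formulation

Fix $L\ge2$ layers, $m\ge2$ samples, inputs $x^1\in\mathbb R^{n_0\times m}$ and labels $y\in\mathbb R^{n_L\times m}$. Layer $l$ has weights $w^l\in\mathbb R^{n_l\times n_{l-1}}$ and biases $b^l\in\mathbb R^{n_l}$. Each activation has the form $h^l=p^l-q^l$, where $p^l,q^l:\mathbb R\to\mathbb R$ are convex and possibly nonsmooth.

Hard constraints require the output to lie in a nonempty closed convex set $\mathcal Z$, as do the class-wise constraints of [1]. Let $\ell(z)=\|z-y\|^2$ on $\mathcal Z$ and $\ell(z)=+\infty$ elsewhere. The training problem is

$$
\begin{aligned}
\text{minimize}\quad&\ell(z^L)\\
\text{subject to}\quad&z^l=w^lx^l+b^l\mathbf 1^\top,&&l\in\mathcal I_L,\\
&x^{l+1}=h^l(z^l),&&l\in\mathcal I_{L-1}.
\end{aligned}\tag{1}
$$

We call it *unconstrained* if $\mathcal Z$ is the whole space. Let $y^\circ$ be the projection of $y$ onto $\mathcal Z$ and $\ell^\circ=\ell(y^\circ)$. Then $\ell(z)-\ell^\circ\ge\|z-y^\circ\|^2$ for all $z$.

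Set $M_l=\sqrt{\max\{m,n_l\}}$ and $M=\max_{l\in\mathcal I_L}M_l$. Every $n_l\times m$ matrix satisfies $\|a\|_{\rm rc}\le M_l\|a\|$.

## III. Related Work

The closest successor of [1] is [3], which builds on [2] and studies penalized parabolic relaxations of quadratically constrained quadratic programs. Under a linear independence condition, it proves exactness from feasible or nearly feasible points, and convergence to a Karush–Kuhn–Tucker point. Its explicit bounds on $\eta$ are only sufficient, and are never below the norm of the objective matrix. The idea that small or diagonally dominant multipliers certify exactness comes from [1]–[4]. Our contribution is to locate the decisive multiplier accurately enough to obtain a converse and to reach arbitrarily small $\eta$.

Exact penalties for lifted networks appear in [5], [6] and, for fixed weights, in [7]. The penalized problems there remain nonconvex. Other work obtains convex programs for shallow ReLU networks by enumerating, sampling or fixing activation patterns [8]–[10].

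Our proof of Theorem 2 adapts the path-length argument used for gradient descent in [11], [12]. Lemma 3 is an auxiliary singular value bound of a familiar kind. It combines the Hermite expansion technique of [12], [13] with the small-ball method of [14].

## IV. Exactness of Convexified Neural Networks

We first recall the relaxation and derive its optimality conditions. We then prove the exactness criterion and apply it to the sequential algorithm.

### A. Convex Relaxation

Following [1], introduce variables $W^l_{ii}$, $X^l_{jj}$ and $u^{l+1}$, and impose

$$
\begin{gathered}
W^l_{ii}+X^l_{jj}\pm2(z^l_{ij}-b^l_i)\ge\|(w^l_{i*})^\top\pm x^l_{*j}\|^2,\\
W^l_{ii}\ge\|w^l_{i*}\|^2,\qquad X^l_{jj}\ge\|x^l_{*j}\|^2,
\end{gathered}\tag{2}
$$

$$
s^l\triangleq\tfrac12(u^{l+1}+x^{l+1})-p^l(z^l)\ge0,\qquad
t^l\triangleq\tfrac12(u^{l+1}-x^{l+1})-q^l(z^l)\ge0.\tag{3}
$$

Note that $s^l-t^l=x^{l+1}-h^l(z^l)$. Define the remaining slacks by

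$$
\alpha^l_i=W^l_{ii}-\|w^l_{i*}\|^2,\quad \beta^l_j=X^l_{jj}-\|x^l_{*j}\|^2,\quad d^l=z^l-w^lx^l-b^l\mathbf 1^\top,
$$

and put $S_l=\sum_i\alpha^l_i+\sum_j\beta^l_j$. Then (2) says that $\alpha^l,\beta^l\ge0$ and $2|d^l_{ij}|\le\alpha^l_i+\beta^l_j$. Consequently,

$$
2|\langle a,d^l\rangle|\le\|a\|_{\rm rc}\,S_l\quad\text{for every matrix }a.\tag{4}
$$

Fix an initial point $(\check w,\check b)$ with forward pass $(\check z,\check x)$. We do not require $\check z^L\in\mathcal Z$. Write $\Delta w^l=w^l-\check w^l$ and $\Delta x^l=x^l-\check x^l$. Choose subgradients $\dot p^l\in\partial p^l(\check z^l)$ and $\dot q^l\in\partial q^l(\check z^l)$, and positive constants $\mu_z^l,\mu_p^l,\mu_q^l$. Let $D^l(z)\ge0$ be the sum of the entries of

$$
\mu_p^l\big[p^l(z)-p^l(\check z^l)-\dot p^l\circ(z-\check z^l)\big]+\mu_q^l\big[q^l(z)-q^l(\check z^l)-\dot q^l\circ(z-\check z^l)\big].
$$

Up to an additive constant, the regularizer of [1] is

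$$
r=\sum_{l\le L}\mu_z^l\big(\|\Delta w^l\|^2+\|\Delta x^l\|^2+S_l\big)+\sum_{l<L}\Big(D^l(z^l)+\sum_{i,j}(\mu_p^ls^l_{ij}+\mu_q^lt^l_{ij})\Big).\tag{5}
$$

Here $x^l$ is centered at $\check x^l$, which corrects a layer index in [1, (8)]. The function $r$ is affine in the original variables. The *regularized relaxation* is the convex problem

$$
\text{minimize}\quad\ell(z^L)+\eta r\qquad\text{subject to (2) and (3)}.\tag{6}
$$

By rescaling $\eta>0$, we assume that $\mu_z^L=1$.

Since $x^1$ is data, the equation $d^1=0$ is already linear. One may impose it directly and eliminate $W^1,X^1$ by setting $\alpha^1=\beta^1=0$. We then say that the first layer is *kept linear*. Our results cover both versions unless stated otherwise.

**Definition 1.** *The relaxation is exact if all slacks $\alpha,\beta,d,s,t$ vanish at every optimal solution. In that case every optimal solution is feasible for (1).*

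**Lemma 1.** *Problem (6) has an optimal solution. For each optimal solution there are matrices $\lambda^l,\nu^l$ and subgradients $\pi^l\in\partial p^l(z^l)$, $\chi^l\in\partial q^l(z^l)$ such that*

$$
\begin{aligned}
&2\eta\lambda^L\in\partial\ell(z^L),\quad\lambda^l\mathbf 1=0,\quad\mu_z^l\Delta w^l=-\lambda^l(x^l)^\top,&&l\le L,&&\text{(7a)}\\
&\nu^{l-1}=\mu_z^l\Delta x^l+(w^l)^\top\lambda^l,&&l\ge2,&&\text{(7b)}\\
&2\lambda^l=2\nu^l\circ(\dot p^l-\dot q^l)+(\mu_p^l+2\nu^l)\circ(\pi^l-\dot p^l)+(\mu_q^l-2\nu^l)\circ(\chi^l-\dot q^l),&&l<L,&&\text{(7c)}\\
&(\mu_p^l+2\nu^l)\circ s^l=(\mu_q^l-2\nu^l)\circ t^l=0,&&l<L,&&\text{(7d)}\\
&\|\lambda^l\|_{\rm rc}\le\mu_z^l,\quad-2\langle\lambda^l,d^l\rangle=\mu_z^lS_l,&&l\text{ relaxed}.&&\text{(7e)}
\end{aligned}
$$

*Moreover, with $v=(w^L)^\top\lambda^L$ and $H=\sum_{l<L}[\mu_z^l(\|\Delta w^l\|^2+\|\Delta x^l\|^2)+D^l(z^l)]$,*

$$
\|\Delta x^L\|\le\|v\|,\qquad\|\nu^{L-1}\|\le\|v\|,\qquad H\le\|v\|^2/2.\tag{8}
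$$

*Proof.* Along a minimizing sequence, $z^L$, $w$, $x$, the slacks and all $D^l(z^l)$ are bounded. Hence so are $h^l(z^l)$ and $z^l-b^l\mathbf 1^\top$. Suppose that a hidden bias $b_i^l$ tends to $+\infty$ along a subsequence. For each $j$, the $(i,j)$ term of $D^l$ is convex, nonnegative, zero at $\check z^l_{ij}$, and bounded along a sequence tending to $+\infty$. It therefore vanishes on $[\check z^l_{ij},\infty)$. On this half-line $h^l$ is affine and bounded along that sequence, hence constant. We can thus lower $b_i^l$ and row $i$ of $z^l$ together to bounded values, adjusting $u^{l+1}$, without changing any slack or the objective. The case $-\infty$ is symmetric. This yields a bounded minimizing sequence, and hence a minimizer.

All inequalities become strict for large $W,X,u$, so Lagrange multipliers exist for the objective $\ell/\eta+r$ [15, Theorem 28.2]. Let $\lambda^{l,\pm}_{ij}\ge0$ be the multipliers of $\alpha^l_i+\beta^l_j\pm2d^l_{ij}\ge0$, and put $\lambda^l=\lambda^{l,+}-\lambda^{l,-}$. Stationarity in $W^l_{ii}$ says that the $i$th row sum of $\lambda^{l,+}+\lambda^{l,-}$, plus the multiplier of $\alpha_i^l\ge0$, equals $\mu_z^l$. The same holds for columns. These identities and complementary slackness give (7e). If the first layer is kept linear, $\lambda^1$ is instead a multiplier of $d^1=0$.

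Stationarity in $u^{l+1}$ says that the multipliers of $s^l,t^l\ge0$ add up to $\mu_p^l+\mu_q^l$. Writing them as $\mu_p^l+2\nu^l\ge0$ and $\mu_q^l-2\nu^l\ge0$ gives (7d). The Lagrangian reduces to

$$
\frac{\ell(z^L)}\eta+\sum_{l\le L}\Big[\mu_z^l(\|\Delta w^l\|^2+\|\Delta x^l\|^2)-2\langle\lambda^l,d^l\rangle\Big]+\sum_{l<L}\Big[D^l(z^l)-2\langle\nu^l,x^{l+1}-h^l(z^l)\rangle\Big].
$$

It is convex and is minimized by the optimal solution. Its stationarity conditions are (7a)–(7c).

By (7d) and (7e), the terms with $l<L$ sum to at least $H$ at the optimum. Now reset $w^l,b^l,z^l,x^l$ to their initial values for all $l<L$, leaving $x^L$ unchanged. That sum becomes $-2\langle\nu^{L-1},\Delta x^L\rangle$, and no other term changes. Since $\nu^{L-1}=\Delta x^L+v$, minimality gives

$$
0\le H\le-2\|\Delta x^L\|^2-2\langle v,\Delta x^L\rangle.
$$

Cauchy–Schwarz gives the first and third bounds in (8). Expanding $\|\Delta x^L+v\|^2$ gives the second. □

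### B. Regularization

By (8), the single number $\|v\|$ controls all hidden layers. To make this quantitative, let

$$
\sigma_l=\min\{\|\check x^la\|:\ \|a\|=1,\ a\perp\mathbf 1\},\qquad\gamma_l=\max_{i,j}|\dot p^l_{ij}-\dot q^l_{ij}|.
$$

For $G\ge0$, put $g_l=G/\sqrt{2\mu_z^l}$ and

$$
\zeta_l=\sup\Big\{\big\|\mu_p^l|\pi-\dot p^l|+\mu_q^l|\chi-\dot q^l|\big\|:\ D^l(z)\le G^2/2,\ \pi\in\partial p^l(z),\ \chi\in\partial q^l(z)\Big\}.
$$

For differentiable $p^l,q^l$, the two differences have the same sign, so this norm equals $\|\nabla D^l(z)\|$. If the derivative of $\mu_p^lp^l+\mu_q^lq^l$ is also $\Lambda_l$-Lipschitz, then $\|\nabla D^l\|^2\le2\Lambda_lD^l$, and so $\zeta_l\le\sqrt{\Lambda_l}\,G$.

**Definition 2.** *Starting from $B_{L-1}=G$, define for $l=L-1,\dots,1$*

$$
A_l=\min\Big\{\gamma_lB_l+\zeta_l,\ \frac{\mu_z^lg_l}{\sigma_l-g_l}\Big\},\qquad B_{l-1}=\mu_z^lg_l+(\|\check w^l\|_2+g_l)A_l,
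$$

*where the fraction is omitted if $\sigma_l\le g_l$. The number $G$ is admissible if $2B_l<\min\{\mu_p^l,\mu_q^l\}$ for all $l\in\mathcal I_{L-1}$, and $M_lA_l<\mu_z^l$ for all relaxed $l<L$.*

**Lemma 2.** *If $\|v\|\le G$ for an admissible $G$, and $\|\lambda^L\|_{\rm rc}<1$, then all slacks of the optimal solution vanish.*

*Proof.* For $l<L$, (8) gives $\|\Delta w^l\|,\|\Delta x^l\|\le g_l$ and $D^l(z^l)\le G^2/2$. It also gives $\|\nu^{L-1}\|\le B_{L-1}$.

Suppose that $\|\nu^l\|\le B_l$. The entries of $\mu_p^l+2\nu^l$ and $\mu_q^l-2\nu^l$ then lie in $(0,2\mu_p^l)$ and $(0,2\mu_q^l)$. Thus (7d) gives $s^l=t^l=0$, and (7c) gives $\|\lambda^l\|\le\gamma_lB_l+\zeta_l$. By (7a),

$$
(\sigma_l-g_l)\|\lambda^l\|\le\|\lambda^l(x^l)^\top\|\le\mu_z^lg_l.
$$

Hence $\|\lambda^l\|\le A_l$, and for $l\ge2$, (7b) gives $\|\nu^{l-1}\|\le B_{l-1}$.

By induction, all $s^l,t^l$ vanish and $\|\lambda^l\|_{\rm rc}<\mu_z^l$ in every relaxed layer. Comparing (4) with (7e) forces $S_l=0$. □

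It remains to locate $\lambda^L$. Put $\eta_0=\eta$ in the unconstrained case and $\eta_0=0$ otherwise. Define

$$
\varepsilon=\|\check z^L-y^\circ\|,\quad\kappa=\eta_0+\sigma_L^2,\quad\theta=\frac\varepsilon\kappa,\quad\omega=\|\check w^L\|_2+\frac\varepsilon{\sqrt\kappa},\quad\delta=\frac{6M_L\omega^2\theta}\kappa.
$$

For $\kappa>0$, consider the ridge regression on the initial features,

$$
\underset{w,b}{\text{minimize}}\quad\ell(w\check x^L+b\mathbf 1^\top)+\eta\|w-\check w^L\|^2.\tag{9}
$$

If $\sigma_L>0$, any output increment $e$ can be realized by changing the bias and moving $w$ by at most $\|e\|/\sigma_L$. So either $\ell$ is smooth or the linear map in (9) is onto. In both cases the subdifferential chain rule applies. The solution $(\bar w,\bar b)$, with output $\bar z$, therefore has a unique multiplier $\bar\lambda$ satisfying

$$
2\eta\bar\lambda\in\partial\ell(\bar z),\qquad\bar\lambda\mathbf 1=0,\qquad\bar w-\check w^L=-\bar\lambda(\check x^L)^\top.\tag{10}
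$$

**Definition 3.** *The score of the relaxation is $\rho=\|\bar\lambda\|_{\rm rc}$.*

In the unconstrained case, (10) gives the closed form

$$
\bar\lambda=(\check z^L-y)J\big(\eta I+J(\check x^L)^\top\check x^LJ\big)^{-1}.\tag{11}
$$

Finally, let $E^2=\min\{\ell(\check z^L)-\ell^\circ,\ (1+\eta/\sigma_L^2)\varepsilon^2\}$, omitting the second entry if $\sigma_L=0$. Then $E\ge\varepsilon$, with equality in the unconstrained case.

**Theorem 1.** *Let $\eta>0$, $\kappa>0$ and $\theta\le1/2$.*

*(a) If $\rho>1+\delta$, then no optimal solution of (6) is feasible for (1).*

*(b) If $\rho<1-\delta$ and $2\omega\theta$ is admissible, then the relaxation is exact. The condition $\rho<1-\delta$ may be replaced by $2M_L\theta<1$.*

*(c) Every optimal solution satisfies*

$$
\ell(z^L)-\ell^\circ+\eta r\le\frac\eta{\eta+\sigma_L^2}\,E^2.\tag{12}
$$

*Proof.* We drop the layer index $L$. Let $\ell^\circ+\eta R^2$ be the optimal value of (9). Leaving the hidden layers at their initial values shows that every optimal solution of (6) obeys

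$$
\ell(z)-\ell^\circ+\eta r\le\eta R^2.\tag{13}
$$

*Step 1: descent.* If $\sigma=0$, then (12) follows by testing the initial point in (9). If $\sigma>0$, testing the output $y^\circ$ gives $R\le\varepsilon/\sigma$. If also $\check z\in\mathcal Z$, test the output $(1-a)\check z+ay^\circ$ with $a=\sigma^2/(\eta+\sigma^2)$. This gives

$$
\eta R^2\le(1-a)(\ell(\check z)-\ell^\circ)-a(1-a)\varepsilon^2+\frac{\eta a^2\varepsilon^2}{\sigma^2}=(1-a)(\ell(\check z)-\ell^\circ).
$$

The two bounds prove (c).

*Step 2: size of the multiplier.* For matrices $\xi$ with $\xi\mathbf 1=0$, define

$$
\|\xi\|_\star^2=\eta_0\|\xi\|^2+\|\xi\check x^\top\|^2\ge\kappa\|\xi\|^2.
$$

We have $R\le\varepsilon/\sqrt\kappa$. With constraints, this was shown in Step 1. Without them, it follows from $R^2=\|\bar\lambda\|_\star^2=\langle\bar\lambda,\check z-y\rangle\le R\varepsilon/\sqrt\kappa$.

In the unconstrained case $\ell(z)=\eta^2\|\lambda\|^2$ and $\ell^\circ=0$. So in both cases (13) implies

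$$
\eta_0\|\lambda\|^2+\|\Delta w\|^2+\|\Delta x\|^2\le\varepsilon^2/\kappa.
$$

By (7a), $\lambda\check x^\top=-\Delta w-\lambda\Delta x^\top$. Therefore $\sqrt\kappa\|\lambda\|\le\|\lambda\|_\star\le(1+\|\lambda\|)\varepsilon/\sqrt\kappa$. Using $\theta\le1/2$ and (8), we obtain

$$
\|\lambda\|\le2\theta,\qquad\|w\|_2\le\omega,\qquad\|\Delta x\|\le\|v\|\le2\omega\theta.\tag{14}
$$

*Step 3: comparison with the ridge multiplier.* Put $\xi=\lambda-\bar\lambda$. By (7a) and (10),

$$
w-\bar w=-\xi\check x^\top-\lambda\Delta x^\top,\qquad z-\bar z=(w-\bar w)\check x+w\Delta x+(b-\bar b)\mathbf 1^\top+d.
$$

Also $\langle\xi,z-\bar z\rangle\ge\eta_0\|\xi\|^2$. Indeed, $\partial\ell$ is monotone, and $z-\bar z=\eta\xi$ in the unconstrained case. Substituting gives

$$
\|\xi\|_\star^2\le-\langle\xi\check x^\top,\lambda\Delta x^\top\rangle+\langle\xi,w\Delta x\rangle+\langle\xi,d\rangle.
$$

By (4) and (7e), $2\langle\xi,d\rangle\le(\rho-1)S_L$. The last term is thus nonpositive whenever $\rho\le1$ or $d=0$. In either case, (14) and $\theta\le\omega/\sqrt\kappa$ give

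$$
\|\xi\|_\star\le\Big(\|\lambda\|+\frac\omega{\sqrt\kappa}\Big)\|\Delta x\|\le\frac{6\omega^2\theta}{\sqrt\kappa},\qquad\text{so}\qquad\|\lambda-\bar\lambda\|_{\rm rc}\le\delta.\tag{15}
$$

*Step 4: conclusion.* If an optimal solution is feasible for (1), then $d=0$. Now (15) and (7e) give $\rho\le1+\delta$, which proves (a). If $\rho<1-\delta$, then (15) gives $\|\lambda\|_{\rm rc}<1$. The same bound follows from (14) if $2M_L\theta<1$. Lemma 2 and (14) then prove (b). □

Suppose that $\varepsilon^2=O(m)$, that $\kappa$ is at least of order $m$, and that $n_L$ and $\|\check w^L\|_2$ are bounded. Then $\delta=O(1/m)$ and $2\omega\theta=O(m^{-1/2})$. For $L=2$ with the first layer kept linear, admissibility just means $4\omega\theta<\min\{\mu_p^1,\mu_q^1\}$. It therefore holds for large $m$, whatever the activation and width.

For general depth, either of the following assumptions gives a simple threshold.

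- **(S)** Each $h^l$ is Lipschitz, and $p^l,q^l$ have Lipschitz derivatives. This includes the Sigmoid and Softplus decompositions of [1].
- **(W)** The first layer is kept linear, and $\sigma_l\ge1$ for $2\le l<L$. No smoothness is required.

**Corollary 1.** *Assume (S) or (W), and let $\|\check w^l\|_2\le\Omega$ for $l\ge2$. There is a constant $C$, depending only on $L$, $\Omega$, the $\mu$'s and, under (S), the Lipschitz constants, such that the relaxation is exact whenever $\kappa>0$ and*

$$
\eta_0+\sigma_L^2\ge C\varepsilon(M+\varepsilon).
$$

*In particular, if $\sigma_L^2>C\varepsilon(M+\varepsilon)$, it is exact for every $\eta>0$.*

*Proof.* For $C>2$ we have $\omega\le\Omega+1$ and $\theta\le1/(CM)$, so $2M_L\theta<1$. Take $G=2\omega\theta\le2(\Omega+1)/(CM)$. For large $C$, all $g_l\le1/2$. Under (S), we have $A_l\le\gamma_lB_l+\sqrt{\Lambda_l}\,G$. Under (W), we have $A_l\le2\mu_z^lg_l$ for $l\ge2$, and $A_1$ is not needed. In both cases, every $A_l$ and $B_l$ tested in Definition 2 is at most $C_1G$, with $C_1$ independent of $C$. Thus $G$ is admissible for large $C$, and Theorem 1(b) applies. □

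The next result needs no condition on $\sigma_L$. Its unconstrained case is Theorem 1 of [1].

**Corollary 2.** *Let all $p^l,q^l$ be differentiable and $\check z^L\in\mathcal Z$. Suppose that some $\hat z=\hat w\check x^L+\hat b\mathbf 1^\top$ is interior to $\mathcal Z$. Then, for all sufficiently large $\eta$, the relaxation is exact and $\ell(z^L)\le\ell(\check z^L)$.*

*Proof.* Drop the index $L$. From $\ell(z)+\eta r\le\ell(\check z)$ we get descent and $\|\Delta w\|,\|\Delta x\|=O(\eta^{-1/2})$. Let $\mathcal Z$ contain the ball of radius $a>0$ around $\hat z$. If $\lambda\ne0$, apply the subgradient inequality at $\hat z+a\lambda/\|\lambda\|$. With (7a) and $\langle\lambda,d\rangle\le0$, this gives

$$
a\|\lambda\|\le O(\eta^{-1})+\langle\lambda,z-\hat z\rangle\le O(\eta^{-1})-\langle\Delta w,w-\hat w\rangle+\langle\lambda,\hat w\Delta x\rangle.
$$

Hence $\lambda$ and $v$ tend to zero, uniformly over optimal solutions.

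Each scalar term of $D^l$ is convex and continuously differentiable, with minimum zero. It is therefore bounded away from zero wherever its derivative is. So $\zeta_l\to0$ as $G\to0$, and every small $G$ is admissible. Apply Lemma 2. □

We also need a necessary condition that holds when $\theta$ is large.

**Proposition 1.** *Consider the unconstrained problem with $n_L=1$ and $|y_j|\le1$. Put $N=(2+\|\check w^L\|^2)^{1/2}$. If some optimal solution of (6) is feasible for (1), then*

$$
\|yJ\|^2\le N\|\check x^LJy^\top\|+N(N+\sqrt\eta)\|yJ\|.\tag{16}
$$

*Proof.* Dropping the index $L$, we have $wx+b\mathbf 1^\top=y+\eta\lambda$. Pairing with $\lambda$ and using (7a) and (7e) gives

$$
\eta\|\lambda\|^2+\|w\|^2-\langle\check w,w\rangle=-\langle\lambda,y\rangle\le1.
$$

Thus $\|w\|\le N$ and $\sqrt\eta\|\lambda\|\le N$. Since $\|\lambda\|\le\|\lambda\|_{\rm rc}\le1$, (8) gives $\|\Delta x\|\le N$. Now pair $y=w\check x+w\Delta x+b\mathbf 1^\top-\eta\lambda$ with $yJ$. □

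### C. Sequential Regularized Relaxation

Algorithm 1 of [1] solves (6) repeatedly with a fixed $\eta$, using the weights and biases of each solution as the next initial point. Let $z_k^L$ be the output after $k$ rounds. The quantities $\sigma_l$, $\Omega$ and $E$ below refer to the first initial point.

**Theorem 2.** *Assume (S), or (W) with $\sigma_l\ge2$. There is a constant $C$, with the same dependencies as in Corollary 1, such that if $\sigma_L^2>CE(M+E)$, then every round is exact and*

$$
\|z_k^L-y^\circ\|^2\le\ell(z_k^L)-\ell^\circ\le\Big(\frac\eta{\eta+\sigma_L^2/4}\Big)^kE^2,\qquad k\ge1.
$$

*Thus the hard constraints hold from the first round on, and the loss converges to the global minimum of (1).*

*Proof.* Write $\sigma=\sigma_L$ and $a=\eta/(\eta+\sigma^2/4)$. Let $\Gamma_0=E^2$ and $\Gamma_k=\ell(z_k^L)-\ell^\circ$ for $k\ge1$. We prove by induction that iterate $k$ has the following properties:

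- its residual satisfies $\varepsilon^2\le\Gamma_k\le E^2$;
- its weights satisfy $\|w^l\|_2\le\Omega+1$ for $l\ge2$;
- its value of $\sigma_L$ is at least $\sigma/2$;
- it satisfies (W), if (W) was assumed.

These hold for $k=0$. Suppose they hold for all $j\le k$. For large $C$, Corollary 1 shows that the rounds starting at these iterates are exact. Each solution is therefore the forward pass of the next iterate. If $r_j$ denotes its regularizer value, (12) gives $\Gamma_{j+1}+\eta r_j\le a\Gamma_j$. Hence

$$
\Gamma_j-\Gamma_{j+1}\ge(1-a)\Gamma_j,\qquad\eta r_j\le a(\Gamma_j-\Gamma_{j+1}).
$$

If $\Gamma_j=0$, then $r_j=0$. Otherwise, the identity $a/(\eta(1-a))=4/\sigma^2$ yields

$$
\sqrt{r_j}\le\frac2\sigma\,\frac{\Gamma_j-\Gamma_{j+1}}{\sqrt{\Gamma_j}}\le\frac4\sigma\big(\sqrt{\Gamma_j}-\sqrt{\Gamma_{j+1}}\big).
$$

Therefore $\sum_{j\le k}\sqrt{r_j}\le4E/\sigma\le\min\{4/\sqrt C,\ 4\sigma/C\}$. By (5), the total displacement of each $w^l$ and $x^l$ is at most this quantity divided by $\sqrt{\mu_z^l}$. For large $C$, all these displacements are at most $1$, and that of $x^L$ is at most $\sigma/2$. This closes the induction and gives $\Gamma_k\le a^kE^2$. □

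When $\sigma_L>0$, the output layer alone could fit the data. The content of Theorem 2 is that the relaxation, which updates all layers jointly, stays exact along the whole trajectory, however small $\eta$ is.

## V. Randomly Initialized Networks

Let $n_L=1$. Let all hidden layers have width $n$ and the same Lipschitz, non-affine activation $h=p-q$. As in the experiments of [1], we use He initialization: the biases are zero, and the entries of $\check w^l$ are independent $\mathcal N(0,2/n_{l-1})$. For a fixed integer $k\ge1$, assume that

$$
\|x^1_{*j}\|^2=n_0,\qquad|\langle x^1_{*i},x^1_{*j}\rangle|\le n_0(2m)^{-1/k}\quad(i\ne j).\tag{17}
$$

With a suitable $k$, polynomially many uniform points on a high-dimensional sphere satisfy (17) with high probability. Fix a failure probability $\psi\in(0,1)$. Below, $c,C>0$ denote constants depending only on $L,p,q,k,\psi$ and the $\mu$'s.

**Lemma 3.** *If $n\ge Cm$, then with probability at least $1-\psi$, we have $\sigma_l^2\ge cn$ for all $2\le l\le L$.*

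*Proof.* Suppose that the rows of an $n\times m$ matrix are independent copies of a vector $Y$, and that

$$
\mathbb P(|\langle a,Y\rangle|\ge c)\ge c\quad\text{for all unit vectors }a.\tag{18}
$$

The sets $\{Y:|\langle a,Y\rangle|\ge c\}$ have VC dimension $O(m)$. The expected uniform error of their empirical frequencies is therefore $O(\sqrt{m/n})$ [16, Theorem 8.3.23]. By Markov's inequality, for $n\ge Cm$ the least squared singular value is at least $c^3n/2$, except with probability $\psi/(2L)$. It remains to verify (18) layer by layer. Write $F=\langle a,Y\rangle$.

For the first hidden layer, let $\hat h_i$ be the coefficients of $h(\sqrt2\,\cdot)$ in the orthonormal Hermite basis. Since $h$ is not a polynomial, $\hat h_K\ne0$ for some $K\ge k$. As a function of the Gaussian weight vector, $F$ has a degree-$i$ component with second moment

$$
\hat h_i^2\sum_{j,j'}a_ja_{j'}\big(\langle x^1_{*j},x^1_{*j'}\rangle/n_0\big)^i.
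$$

For $i\ge k$, this lies in $[\hat h_i^2/2,\,3\hat h_i^2/2]$ by (17) and Gershgorin's theorem. Let $T$ be the sum of the components of degree at most $K$. Then $\|T\|_{L^2}\ge|\hat h_K|/\sqrt2$ and $\|F\|_{L^2}\le C\|T\|_{L^2}$. Gaussian hypercontractivity gives $\|T\|_{L^4}\le3^{K/2}\|T\|_{L^2}$ [17, Chapter 5]. By Hölder's inequality,

$$
\|T\|_{L^2}^2=\mathbb E[FT]\le\tfrac12\|T\|_{L^2}^2+\|F\|_{L^2}\|T\|_{L^4}\,\mathbb P\big(|F|>\tfrac12\|T\|_{L^2}\big)^{1/4}.
$$

This proves (18).

For a later layer, condition on its input. Assume inductively that this input has least squared singular value at least $cn$ and squared column norms at most $Cn$. Then $Y=h(g)$, where $g$ is centered Gaussian with covariance at least $c_1I$ and bounded coordinate variances. Write $g=g'+\sqrt{c_1}\,\xi$, with $g'$ Gaussian and $\xi$ an independent standard Gaussian vector. Let $F'$ be obtained from $F$ by resampling $\xi$.

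Given $g'$, the difference $F-F'$ is a sum of independent symmetric terms. Since $h$ is Lipschitz, $\mathbb E(F-F')^4\le C$. The function $V(t)=\operatorname{Var}h(t+\sqrt{c_1}\,\xi_1)$ is continuous and positive, and each $g'_j$ lies in a fixed interval with probability at least $1/2$. Hence

$$
\mathbb E(F-F')^2=2\sum_ja_j^2\,\mathbb EV(g'_j)\ge c.
$$

The Paley–Zygmund inequality gives $\mathbb P(|F-F'|\ge c)\ge c$. As $F$ and $F'$ have the same law, (18) follows.

Finally, the column norm bound passes to each next layer with failure probability at most $me^{-cn}$. This follows from the chi-square tail bound and $|h(t)|\le C(1+|t|)$. A union bound over the layers completes the proof. □

**Theorem 3.** *Assume (17), $|y_j|\le1$ and $y\in\mathcal Z$. Each of the following holds with probability at least $1-\psi$.*

*(a) Assume (S), or keep the first layer linear. If $n\ge Cm$, the relaxation is exact for all $\eta>0$ simultaneously. If moreover the problem is unconstrained or $\eta\le n$, then every round of the sequential algorithm is exact, and the loss after $j\ge1$ rounds is at most $Cm\,(\eta/(\eta+cn))^j$.*

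*(b) Assume (S), or let $L=2$ with the first layer kept linear. The unconstrained relaxation is exact whenever $\eta+n\ge Cm$.*

*(c) Let the labels be independent uniform signs, independent of the weights. If $\eta+n\le cm$, then no optimal solution of the unconstrained relaxation is feasible for (1). Here $c$ does not depend on the $\mu$'s or on the decomposition of $h$.*

*Proof.* We have $\mathbb E\|\check w^l\|_2\le2\sqrt2$ for $l\ge2$. Induction over the layers gives $\mathbb E\|\check x^L\|^2\le Cnm$ and $\mathbb E\|\check z^L\|^2\le Cm$. By Markov's inequality, we may assume that $\Omega\le C$ and $\varepsilon^2\le Cm$.

(a) Lemma 3 gives $\sigma_l^2\ge cn\ge4$, and $M=\sqrt n$. For large $n/m$, the bound $cn$ exceeds any fixed multiple of $\sqrt m(\sqrt n+\sqrt m)$. Corollary 1 therefore applies for all $\eta$. If the problem is unconstrained or $\eta\le n$, then $E\le C\varepsilon$, and Theorem 2 applies as well.

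(b) Let $C_1\ge1$ be the constant from (a). If $n\ge C_1m$, use (a). Otherwise $M\le\sqrt{C_1m}$ and $\eta\ge(C-C_1)m$, so Corollary 1 applies for large $C$.

(c) The hypothesis forces $m\ge1/c$. We have $\mathbb E(m-\|yJ\|^2)=1$ and $\mathbb E\|\check x^LJy^\top\|^2\le Cnm$. So, with the required probability, $\|yJ\|^2\ge m/2$, $N\le C$ and $\|\check x^LJy^\top\|\le C\sqrt{nm}$. A feasible optimal solution would then give $m\le C\sqrt{m(n+\eta)}$ by (16). This is false for small $c$. □

Theorem 1 is precise enough to identify the constant as well. Put $V_h=\operatorname{Var}h(\sqrt2g)$ for a standard Gaussian $g$. For $\phi>0$, let $Q$ be $V_h\phi$ times a mean-one Marchenko–Pastur variable with ratio $1/\phi$. Define

$$
\Phi(\tau)=\frac2\pi\,\mathbb E\,\frac{1+2Q/\phi}{(\tau+Q)^2}.
$$

**Theorem 4.** *Consider the unconstrained problem with $L=2$ and the first layer kept linear. Let the inputs be orthogonal with squared norm $n_0$, and let the labels be independent standard Gaussians, independent of the weights. Let $m\to\infty$ with $n/m\to\phi$, $\eta=\tau m$, and $\tau>0$ and the $\mu$'s fixed. With probability tending to one, the relaxation is exact if $\Phi(\tau)<1$, and has no optimal solution feasible for (1) if $\Phi(\tau)>1$.*

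*Proof.* In probability, $\varepsilon=O(\sqrt m)$ and $\omega=O(1)$, while $\kappa\ge\tau m$. So $\theta,\delta\to0$, and $2\omega\theta$ is admissible with probability tending to one. By Theorem 1, it suffices to show that $\rho\to\sqrt{\Phi(\tau)}$.

The matrix $\tilde x=\check x^2-\mathbb E\check x^2$ has independent, identically distributed, centered entries with variance $V_h$ and finite fourth moment. Put $K=\tilde x^\top\tilde x/m$. For such matrices, the spectral measure of $K$ at a deterministic unit vector converges to the law of $Q$ [18, Theorem 1]. Let $f(a)=(1+2am/n)/(\tau+a)^2$. The diagonal entries of $f(K)$ are bounded and identically distributed. Each therefore converges in mean to $\pi\Phi(\tau)/2$, uniformly in its index.

Since $\check x^2J=\tilde xJ$, formula (11) shows that, given $\check x^2$, the vector $m\bar\lambda$ is centered Gaussian with covariance

$$
\Sigma=(\tau I+JKJ)^{-1}\big(J+\tfrac{2m}nJKJ\big)(\tau I+JKJ)^{-1}.
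$$

The matrix $\Sigma-f(K)$ has bounded rank and bounded spectral norm. Hence $\sum_j|\Sigma_{jj}-f(K)_{jj}|=O(1)$. As $\rho=\sum_j|\bar\lambda_j|$, we obtain

$$
\mathbb E[\rho\mid\check x^2]=\sqrt{\frac2\pi}\,\frac1m\sum_j\sqrt{\Sigma_{jj}}\ \longrightarrow\ \sqrt{\Phi(\tau)}
$$

in probability. The Gaussian Poincaré inequality bounds the conditional variance of $\rho$ by $\|\Sigma\|_2/m\to0$. □

The function $\Phi$ decreases strictly to zero, so there is a single threshold in $\tau$. For $\phi>1$, the inverse moments of the Marchenko–Pastur law give

$$
\Phi(0^+)=\frac2\pi\Big[\frac\phi{V_h^2(\phi-1)^3}+\frac2{V_h\,\phi(\phi-1)}\Big].
$$

For ReLU, $V_h=1-1/\pi$. The threshold in $\tau$ reaches zero at $\Phi(0^+)=1$, that is, at about $2.82$ hidden neurons per sample.

## VI. Conclusion

We replaced the requirement that $\eta$ be sufficiently large by an explicit two-sided criterion. For random networks, width and regularization substitute for one another, with threshold $\eta+n\asymp m$. No choice of the remaining regularization weights improves this order. At linear width the relaxation is exact for every positive $\eta$, and its sequential use reaches the global optimum. Our test on the hidden layers is only sufficient, so the exact constant for deep narrow networks remains open.

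## References

[1] F. Zohrizadeh, M. Kheirandishfard, S. R. Alimo, F. Kamangar, and R. Madani, "Convex relaxation for training neural networks."

[2] R. Madani, M. Kheirandishfard, J. Lavaei, and A. Atamtürk, "Penalized semidefinite programming for quadratically-constrained quadratic optimization," arXiv:2004.14328, 2020.

[3] R. Madani, M. Ashraphijuo, M. Kheirandishfard, and A. Atamtürk, "Parabolic relaxation for quadratically-constrained quadratic programming," Parts I and II, arXiv:2208.03622 and arXiv:2208.03625, 2022.

[4] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287, 2017.

[5] Y. Cui, Z. He, and J.-S. Pang, "MultiComposite nonconvex optimization for training deep neural networks," *SIAM Journal on Optimization*, 2020.

[6] W. Liu, X. Liu, and X. Chen, "An inexact augmented Lagrangian algorithm for training leaky ReLU neural network with group sparsity," arXiv:2205.05428, 2022.

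[7] C. Lage, H. S. Wong, and M. Ehrhardt, "Taming nonconvexity with epigraph lifting," arXiv:2610.16429, 2026.

[8] M. Pilanci and T. Ergen, "Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks," in *ICML*, 2020.

[9] S. Kim and M. Pilanci, "Convex relaxations of ReLU neural networks approximate global optima in polynomial time," arXiv:2402.03625, 2024.

[10] C. Yin and A. Lesage-Landry, "Convex training of Lipschitz-regularized shallow neural networks," arXiv:2606.19652, 2026.

[11] Q. Nguyen, "On the proof of global convergence of gradient descent for deep ReLU networks with linear widths," in *ICML*, 2021.

[12] S. Oymak and M. Soltanolkotabi, "Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks," *IEEE Journal on Selected Areas in Information Theory*, 2020.

[13] Q. Nguyen, M. Mondelli, and G. Montúfar, "Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks," in *ICML*, 2021.

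[14] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *International Mathematics Research Notices*, 2015.

[15] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[18] Z. D. Bai, B. Q. Miao, and G. M. Pan, "On asymptotics of eigenvectors of large sample covariance matrix," *Annals of Probability*, vol. 35, pp. 1532–1572, 2007.
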